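\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lz}{\widetilde{L}^2(\mu)}
\newcommand{\Cz}{\widetilde{C}^\infty(\cM)}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Transport properties of Smart MC by time reversal]{Error analysis of the transport properties of Smart MC on the torus by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider Brownian dynamics in a smooth periodic potential, started at equilibrium and discretized with the Smart MC (Metropolis-adjusted Langevin) algorithm. Fathi, Homman and Stoltz showed that the Green-Kubo and Einstein formulas then give transport coefficients with a bias of first order in the time step. We give a short, self-contained proof of both estimates, including the corrected Green-Kubo formula with its remainder of order $3/2$. The proof rests on the law of a single accepted move. A Gaussian lower bound on this law gives a spectral gap, and its symmetry turns the Einstein formula into an exact discrete Green-Kubo formula. In the same setting, we also obtain the leading term of the Einstein bias.
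\end{abstract}

\maketitle

A transport coefficient describes the behavior of a molecular system over long times. The self-diffusion, for instance, is obtained either by integrating a correlation function over all times (Green-Kubo formula), or from the asymptotic growth of the mean square displacement (Einstein formula). A simulation replaces the dynamics by a Markov chain with a time step $h>0$, which biases both quantities. Since the time horizon is infinite, error bounds on finite time intervals do not suffice to control this bias.

For Brownian dynamics in a smooth periodic potential, discretized with the Smart MC algorithm~\cite{RDF78,RT96} and started at equilibrium, Fathi, Homman and Stoltz proved that the bias is $O(h)$ for both formulas~\cite[Theorems~2 and~3]{FHS15}. Apart from a Taylor expansion of the scheme, their proof has two substantial parts. The first is geometric ergodicity, uniformly in $h$. It combines Harris' theorem, a coupling with the unadjusted Euler scheme, and total variation estimates from~\cite{BH13} comparing that scheme with the diffusion. The second part is specific to the Einstein formula. It requires solving a discrete Poisson equation, expanding the solution in $h$, and computing the covariance of the associated martingale. Later works treat other proposals and acceptance rules~\cite{FS17} and more general dynamics; see the reviews~\cite{LS16,B26}.

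We replace these two parts by two elementary properties of one explicit function, the equilibrium density~\eqref{eq:J} of an accepted move. (i)~It is bounded below by a multiple of a Gaussian density, so that Parseval's identity gives a spectral gap of order $h$. Only one step of the chain is examined, and no ergodic theorem or convergence result for the Euler scheme is needed. (ii)~It is invariant under reversal of the move, so that the correlations of the increments can be computed exactly. The Einstein estimate then follows from the Green-Kubo estimate in a few lines.

Both ideas have a history. Comparison of quadratic forms, at both ends of the spectrum, goes back to Diaconis and Saloff-Coste~\cite{DS93}. It was combined with Fourier analysis for random walk Metropolis chains by Diaconis, Lebeau and Michel~\cite{DLM11}; see~\cite{AP26} for recent general comparison results. The identity obtained in~(ii) is an instance of the variance formula for antisymmetric functionals of reversible processes of De Masi, Ferrari, Goldstein and Wick~\cite{DFGW89,G95}. We keep from~\cite{FHS15} the expansion of the scheme, which builds on~\cite{BV10,BH13}, and the resolvent argument for the Green-Kubo formula, which comes from~\cite{LMS16}. Our contribution is the shorter proof obtained by putting these ingredients together. Every statement about the scheme is proved below.

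\medskip

Section~\ref{sec:model} introduces the dynamics and the scheme. The error estimates are stated in Section~\ref{sec:estimates}. Section~\ref{sec:further} presents a refinement and discusses the scope of the argument. All proofs are in Section~\ref{sec:proofs}.

\section{Description of the model}
\label{sec:model}

\subsection{Brownian dynamics}

Let $\cM=(\R/L\Z)^m$, where $m=dN$ for $N$ particles in dimension $d$. Functions on $\cM$ are identified with periodic functions on $\R^m$. Throughout, $V\in C^\infty(\cM)$ and $\beta>0$ are fixed. The dynamics, its generator and its invariant probability measure are
\[
dq_t=-\beta\nabla V(q_t)\,dt+\sqrt2\,dW_t,\qquad
\cL=-\beta\nabla V\cdot\nabla+\Delta,\qquad
\mu(dq)=\rho(q)\,dq,
\]
with $\rho=Z^{-1}\rme^{-\beta V}$. We always take $q_0\sim\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. A function is \emph{centered} if its integral against $\mu$ vanishes, and $\Lz$ and $\Cz$ denote the centered functions in $L^2(\mu)$ and $C^\infty(\cM)$.

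We use the following textbook facts on the continuous dynamics (see for instance~\cite{BLP78,LS16}). Integration by parts gives $-\langle\cL f,g\rangle=\int\nabla f\cdot\nabla g\,d\mu$. By the Poincar\'e inequality, $\rme^{t\cL}$ decays exponentially on $\Lz$, so that
\[
S=-\cL^{-1}=\int_0^{+\infty}\rme^{t\cL}\,dt
\]
is well defined on this space. By elliptic regularity, $S$ maps $\Cz$ into itself. In particular,
\begin{equation}
\label{eq:S}
\int_0^{+\infty}\E\big[\psi(q_t)\varphi(q_0)\big]\,dt=\langle S\psi,\varphi\rangle,
\qquad \psi,\varphi\in\Cz.
\end{equation}

\subsection{Self-diffusion}

Let $Q_t=Q_0-\beta\int_0^t\nabla V(q_s)\,ds+\sqrt2\,W_t$ be a lift of $q_t$ to $\R^m$. The diffusion tensor and the self-diffusion constant are
\[
\sD=\lim_{t\to+\infty}\frac1t\,\E\big[(Q_t-Q_0)\otimes(Q_t-Q_0)\big],
\qquad \cD=\frac{1}{2m}\mathrm{Tr}\,\sD.
\]
By polarization, limits and estimates for symmetric matrices can be checked on their quadratic forms. We therefore fix an arbitrary vector $F\in\R^m$ and set
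\[
b=-\beta F\cdot\nabla V.
\]
This function is centered, since $b\rho=F\cdot\nabla\rho$. The following formula is classical~\cite{BLP78}; its proof is recalled in Section~\ref{sec:proof_cont}.

\begin{proposition}
\label{prop:cont}
The limit $\sD$ exists, and $F^T\sD F=2|F|^2-2\langle Sb,b\rangle$.
\end{proposition}

\subsection{The numerical scheme}

Let $(G^n)$ be standard Gaussian vectors in $\R^m$, let $(U^n)$ be uniform on $[0,1]$, and let $q^0\sim\mu$, all these variables being independent. The Smart MC chain on $\cM$ is defined by
\[
z^n=\sqrt{2h}\,G^n-\beta h\nabla V(q^n),\qquad
\delta^n=\mathbf{1}_{U^n\leq R_h(q^n,q^n+z^n)}\,z^n,\qquad
q^{n+1}=q^n+\delta^n,
\]
where, for $q,q'\in\R^m$,
\[
R_h(q,q')=\min\left(1,\frac{\rho(q')T_h(q',q)}{\rho(q)T_h(q,q')}\right),\qquad
T_h(q,q')=\frac{\rme^{-|q'-q+\beta h\nabla V(q)|^2/(4h)}}{(4\pi h)^{m/2}}.
\]
The increments $\delta^n$ belong to $\R^m$, and the total displacement is $Q^n-Q^0=\delta^0+\dots+\delta^{n-1}$. We introduce the transition operator, the increments in the direction $F$, and the discrete drift:
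\[
P_hf(q)=\E\big[f(q^1)\,\big|\,q^0=q\big],\qquad
X_n=F\cdot\delta^n,\qquad
b_h(q)=\frac1h\,\E\big[X_0\,\big|\,q^0=q\big].
\]

\section{A priori error estimates}
\label{sec:estimates}

From now on $0<h\leq1$. The notation $O(h^a)$ stands for a quantity bounded by $Ch^a$, where $C$ does not depend on $h$ or on $q\in\cM$. It may depend on $V,\beta,L,m$, and on the functions and the vector $F$ under consideration.

The analysis uses two lemmas. The first contains all the information we need on the long time behavior of the chain.

\begin{lemma}
\label{lem:gap}
The pairs $(q^0,\delta^0)$ and $(q^1,-\delta^0)$ have the same law. In particular, the chain is stationary and $P_h$ is self-adjoint on $L^2(\mu)$. Moreover, there is $\lambda\in(0,1)$, independent of $h\in(0,1]$, such that
\begin{equation}
\label{eq:gap}
\|P_hf\|\leq(1-\lambda h)\|f\|,\qquad f\in\Lz.
\end{equation}
\end{lemma}

Summing a geometric series, we obtain a self-adjoint discrete counterpart of $S$ on $\Lz$:
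\begin{equation}
\label{eq:Sh}
S_h=h\sum_{n=0}^{+\infty}P_h^n=\left(\frac{\Id-P_h}{h}\right)^{-1},
\qquad \|S_hf\|\leq\frac{\|f\|}{\lambda}.
\end{equation}
The second lemma expresses the consistency of the scheme.

\begin{lemma}
\label{lem:exp}
There is a linear operator $A$, independent of $h$, which maps $C^\infty(\cM)$ into bounded centered functions and satisfies
\begin{equation}
\label{eq:exp}
P_hf=f+h\cL f+h^2Af+O(h^{5/2}),\qquad f\in C^\infty(\cM).
\end{equation}
In addition,
\begin{equation}
\label{eq:moments}
b_h=b+O(h),\qquad \frac1h\,\E\big[X_0^2\big]=2|F|^2+h\|b\|^2+O(h^{3/2}).
\end{equation}
\end{lemma}

Since~\eqref{eq:exp} determines $A$, this is the same operator as in~\cite{FHS15}.

\subsection{The Green-Kubo formula}

The next statement is~\cite[Theorem~2]{FHS15}.

\begin{theorem}
\label{thm:GK}
Let $\psi,\varphi\in\Cz$ and $\widetilde\psi_h=(\Id+hA\cL^{-1})\psi$. For the dynamics and the chain started from $\mu$, and for $0<h\leq1$,
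\[
\int_0^{+\infty}\E\big[\psi(q_t)\varphi(q_0)\big]\,dt
=h\sum_{n=0}^{+\infty}\E\big[\widetilde\psi_h(q^n)\varphi(q^0)\big]+O(h^{3/2}).
\]
With $\psi$ in place of $\widetilde\psi_h$, the equality holds with a remainder $O(h)$.
\end{theorem}

Choosing $\psi=\varphi=\partial_iV$, summing over $i$ and using Proposition~\ref{prop:cont}, we find
\[
\cD^{\rm GK}_h:=1-\frac{\beta^2h}{m}\sum_{n=0}^{+\infty}\E\big[\nabla V(q^n)\cdot\nabla V(q^0)\big]=\cD+O(h).
\]

\subsection{The Einstein formula}

The estimate~\eqref{eq:Einstein} below is~\cite[Theorem~3]{FHS15}. We derive it from the identity~\eqref{eq:exact}, which matches Proposition~\ref{prop:cont} term by term.

\begin{theorem}
\label{thm:Einstein}
For the chain started from $\mu$, and for $0<h\leq1$, the limit
\[
\sD^{\rm Einstein}_h=\lim_{n\to+\infty}\frac{1}{nh}\,\E\big[(Q^n-Q^0)\otimes(Q^n-Q^0)\big]
\]
exists. The function $b_h$ is centered, and
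\begin{equation}
\label{eq:exact}
F^T\sD^{\rm Einstein}_hF=\frac1h\,\E\big[X_0^2\big]-2\langle S_hb_h,b_h\rangle.
\end{equation}
Consequently, entry by entry,
\begin{equation}
\label{eq:Einstein}
\sD^{\rm Einstein}_h=\sD+O(h).
\end{equation}
\end{theorem}

In particular, $\cD^{\rm Einstein}_h:=(2m)^{-1}\mathrm{Tr}\,\sD^{\rm Einstein}_h=\cD+O(h)$.

\section{A refinement, and the scope of the argument}
\label{sec:further}

It is indicated in~\cite[Remark~4]{FHS15} that the leading term in~\eqref{eq:Einstein} could be found by expanding $P_h$ and the discrete Poisson solution to a higher order. With~\eqref{eq:exact}, no higher order is needed. The following result is a by-product, and is not used in the proofs of the two theorems.

\begin{proposition}
\label{prop:next}
In the setting of Theorem~\ref{thm:Einstein},
\begin{align}
F^T\big(\sD^{\rm Einstein}_h-\sD\big)F&=-h\Big(\|b\|^2+2\langle ASb,Sb\rangle\Big)+O(h^{3/2}),\label{eq:next}\\
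\cD^{\rm Einstein}_h-\cD^{\rm GK}_h&=-\frac{\beta^2h}{2m}\int_\cM|\nabla V|^2\,d\mu+O(h^{3/2}).\label{eq:difference}
\end{align}
\end{proposition}

Our assumptions are those of the theorems of~\cite{FHS15}: a torus, a smooth potential, and equilibrium initial conditions. The last one is the reason why an estimate in $L^2(\mu)$ is enough. We neither use nor recover the $L^\infty$ bound of~\cite[Lemma~2]{FHS15}. As in that work, singular potentials are not covered, and no uniformity in the dimension is claimed.

\section{Proof of the results}
\label{sec:proofs}

The dynamics and the scheme depend on $\beta$ and $V$ only through $\beta V$, so we set $\beta=1$.

\subsection{Proof of Proposition~\ref{prop:cont}}
\label{sec:proof_cont}

Let $g=Sb$. The function $x\mapsto F\cdot x+g(x)$ on $\R^m$ is annihilated by $\cL$, so It\^o's formula gives
\[
F\cdot(Q_t-Q_0)+g(q_t)-g(q_0)=\sqrt2\int_0^t\big(F+\nabla g(q_s)\big)\cdot dW_s.
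\]
Since $g$ is bounded and $q_s\sim\mu$, It\^o's isometry yields $F^T\sD F=2\int|F+\nabla g|^2\,d\mu$. We conclude with the integrations by parts $\int F\cdot\nabla g\,d\mu=-\langle g,b\rangle$ and $\int|\nabla g|^2\,d\mu=\langle g,b\rangle$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

If the first move is rejected, the pairs $(q^0,\delta^0)$ and $(q^1,-\delta^0)$ are equal. On the event that it is accepted, $(q^0,\delta^0)$ has the following sub-probability density on $\cM\times\R^m$:
\begin{equation}
\label{eq:J}
J(q,z)=\min\Big(\rho(q)\,T_h(q,q+z),\ \rho(q+z)\,T_h(q+z,q)\Big).
\end{equation}
This expression is indeed periodic in $q$. The map $(q,z)\mapsto(q+z,-z)$ preserves both $J$ and the Lebesgue measure on $\cM\times\R^m$, which proves the equality in law. It follows that $(q^0,q^1)$ and $(q^1,q^0)$ have the same law. Hence $\mu$ is invariant, and $P_h$ is self-adjoint and preserves $\Lz$.

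Let $\gamma_h(z)=(2\pi h)^{-m/2}\rme^{-|z|^2/(2h)}$. Applying $|{\pm z}+h\nabla V|^2\leq2|z|^2+2h^2\|\nabla V\|_\infty^2$ to both terms in~\eqref{eq:J}, we obtain
\[
J(q,z)\geq c\,\gamma_h(z),\qquad c=2^{-m/2}\,\rme^{-\|\nabla V\|_\infty^2/2}\min\rho.
\]
Take $f\in\Lz$. Let $\bar f$ be its Lebesgue average, and let $f_k$, for $k\in(2\pi/L)\Z^m$, be its coefficients in the orthonormal Fourier basis of $L^2(\cM,dq)$. Parseval's identity gives
\[
\int_\cM\big(f(q+z)\pm f(q)\big)^2dq=2\sum_k\big(1\pm\cos(k\cdot z)\big)|f_k|^2.
\]
Discarding the rejected moves, we therefore have, for either sign,
\begin{align*}
\|f\|^2\pm\langle P_hf,f\rangle
&=\frac12\,\E\Big[\big(f(q^1)\pm f(q^0)\big)^2\Big]
\geq\frac c2\int_{\R^m}\int_\cM\big(f(q+z)\pm f(q)\big)^2\gamma_h(z)\,dq\,dz\\
&=c\sum_k\Big(1\pm\rme^{-h|k|^2/2}\Big)|f_k|^2
\geq c\Big(1-\rme^{-2\pi^2h/L^2}\Big)\int_\cM(f-\bar f)^2\,dq.
\end{align*}
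The last integral is at least $\|f-\bar f\|^2/\max\rho$, and $\|f-\bar f\|\geq\|f\|$ because $f$ is centered. By concavity, $1-\rme^{-ah}\geq h(1-\rme^{-a})$ for $a>0$ and $h\in(0,1]$. Thus
\[
|\langle P_hf,f\rangle|\leq(1-\lambda h)\|f\|^2,\qquad
\lambda=\frac{c\,(1-\rme^{-2\pi^2/L^2})}{\max\rho},
\]
which is~\eqref{eq:gap} since $P_h$ is self-adjoint on $\Lz$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}
\label{sec:proof_exp}

Write $h=\eps^2$. The move proposed from $q$ is $z=\sqrt2\,\eps G-\eps^2\nabla V(q)$. It is accepted with probability $R=\rme^{-\alpha_+}$, where $\alpha_+=\max(\alpha,0)$ and, expanding the squares in $T_h$,
\begin{equation}
\label{eq:alpha}
\alpha=\Big[V(q+z)-V(q)-\frac z2\cdot\big(\nabla V(q)+\nabla V(q+z)\big)\Big]
+\frac{\eps^2}{4}\Big[|\nabla V(q+z)|^2-|\nabla V(q)|^2\Big].
\end{equation}
For quantities depending on $G$, we allow the constant in $O(\cdot)$ to be a polynomial in $|G|$. Such remainders keep their order under the expectation $\E_G$ over $G$. Both $\alpha$ and $f(q+z)$ are smooth functions of $\eps\in[-1,1]$, each of whose derivatives is $O(1)$, so their Taylor remainders are of this type.

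The first bracket in~\eqref{eq:alpha} is the error of the trapezoidal rule for $\int_0^1z\cdot\nabla V(q+sz)\,ds$, and is therefore bounded by $C|z|^3$. The second bracket is bounded by $C|z|$. Hence $\alpha=O(\eps^3)$, and Taylor's formula reduces to $\alpha=\eps^3\xi+O(\eps^4)$ with $\xi(q,G)=\frac16\partial_\eps^3\alpha|_{\eps=0}$. Since $x\mapsto x_+$ is $1$-Lipschitz and $|1-\rme^{-x}-x|\leq x^2/2$ for $x\geq0$,
\begin{equation}
\label{eq:reject}
1-R=h^{3/2}\xi_++O(h^2).
\end{equation}

Now write
\[
P_hf(q)=\E_G\big[f(q+z)\big]-\E_G\big[(1-R)\big(f(q+z)-f(q)\big)\big].
\]
The first term is even in $\eps$, because $G$ and $-G$ have the same law. Its Taylor coefficient of order two is $-\nabla V\cdot\nabla f+\E_G[G^T\nabla^2f\,G]=\cL f$. This term therefore equals $f+h\cL f+h^2A_0f+O(h^3)$, where $A_0f(q)=\frac1{24}\E_G[\partial_\eps^4f(q+z)|_{\eps=0}]$. In the second term, we insert~\eqref{eq:reject} and $f(q+z)-f(q)=\sqrt{2h}\,G\cdot\nabla f(q)+O(h)$. This gives~\eqref{eq:exp} with the bounded function
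\[
Af=A_0f-\sqrt2\,\E_G[\xi_+G]\cdot\nabla f.
\]
As $P_hf-f$ and $\cL f$ are centered, integrating~\eqref{eq:exp} gives $\int Af\,d\mu=O(h^{1/2})$. Letting $h\to0$ shows that $Af$ is centered.

Finally, \eqref{eq:moments} follows from $1-R=O(h^{3/2})$, $z=O(h^{1/2})$ and the identities
\begin{align}
hb_h(q)&=hb(q)-\E_G\big[(1-R)\,F\cdot z\big],\label{eq:bh}\\
\E\big[X_0^2\,\big|\,q^0=q\big]&=2h|F|^2+h^2b(q)^2-\E_G\big[(1-R)(F\cdot z)^2\big],\nonumber
\end{align}
after integrating the second one against $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:GK}}

For the smooth function $f=S\psi=-\cL^{-1}\psi$, the expansion~\eqref{eq:exp} reads
\[
\frac{\Id-P_h}{h}\,S\psi-\widetilde\psi_h=O(h^{3/2}).
\]
Both terms on the left are centered, so we may apply $S_h$. By~\eqref{eq:Sh}, and since $\widetilde\psi_h-\psi=O(h)$,
\begin{equation}
\label{eq:resolvent}
\|S\psi-S_h\widetilde\psi_h\|=O(h^{3/2}),\qquad \|S\psi-S_h\psi\|=O(h).
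\end{equation}
It remains to take scalar products with $\varphi$, using~\eqref{eq:S} and the equality $\langle S_hu,\varphi\rangle=h\sum_{n\geq0}\E[u(q^n)\varphi(q^0)]$ for $u\in\Lz$. \qed

\subsection{Proof of Theorem~\ref{thm:Einstein}}

The equality in law of Lemma~\ref{lem:gap} gives, for any $f\in L^2(\mu)$,
\begin{equation}
\label{eq:reversal}
\E\big[X_0f(q^1)\big]=-\E\big[X_0f(q^0)\big]=-h\langle f,b_h\rangle.
\end{equation}
Choosing $f=1$ shows that $\E[X_0]=0$, so $b_h$ is centered. For $k\geq1$, the Markov property gives $\E[X_k\,|\,q^0,G^0,U^0]=h\,(P_h^{k-1}b_h)(q^1)$. Choosing $f=P_h^{k-1}b_h$ in~\eqref{eq:reversal}, we deduce that
\[
\E[X_0X_k]=-h^2\big\langle P_h^{k-1}b_h,b_h\big\rangle.
\]
Since the sequence $(X_k)$ is stationary,
\[
\frac1{nh}\,\E\Big[(X_0+\dots+X_{n-1})^2\Big]
=\frac1h\,\E\big[X_0^2\big]-2h\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\big\langle P_h^{k-1}b_h,b_h\big\rangle.
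\]
The scalar products decay geometrically in $k$ by~\eqref{eq:gap}. By dominated convergence, the limit as $n\to+\infty$ exists and is given by~\eqref{eq:exact}.

By~\eqref{eq:moments}, the first term on the right of~\eqref{eq:exact} is $2|F|^2+O(h)$. For the second, we use $b_h=b+O(h)$ with~\eqref{eq:Sh}, and then~\eqref{eq:resolvent}:
\[
\langle S_hb_h,b_h\rangle=\langle S_hb,b\rangle+O(h)=\langle Sb,b\rangle+O(h).
\]
Comparing with Proposition~\ref{prop:cont} gives~\eqref{eq:Einstein}. \qed

\subsection{Proof of Proposition~\ref{prop:next}}

Here, and only here, we need the value of $\xi$. The two brackets in~\eqref{eq:alpha} are $-\frac1{12}D^3V(z,z,z)+O(|z|^4)$ and $2\nabla V^T\nabla^2V\,z+O(|z|^2)$, with derivatives evaluated at $q$. Therefore
\[
\xi=-\frac{\sqrt2}{6}D^3V(G,G,G)+\frac{\sqrt2}{2}\nabla V^T\nabla^2V\,G.
\]
As $\xi$ is odd in $G$, we have $\E_G[\xi_+G]=\frac12\E_G[\xi G]$. Since $\E_G[D^3V(G,G,G)\,G]=3\nabla\Delta V$,
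\[
\sqrt2\,F\cdot\E_G[\xi_+G]=\frac12F\cdot\big(\nabla^2V\,\nabla V-\nabla\Delta V\big)=\frac12\cL b.
\]
It follows from~\eqref{eq:reject} and~\eqref{eq:bh} that $b_h=b-\frac h2\cL b+O(h^{3/2})$. Moreover, \eqref{eq:resolvent} gives $\langle S_hb,\cL b\rangle=\langle Sb,\cL b\rangle+O(h)=-\|b\|^2+O(h)$. Since $S_h$ is self-adjoint and uniformly bounded,
\[
\langle S_hb_h,b_h\rangle=\langle S_hb,b\rangle+h\|b\|^2+O(h^{3/2}).
\]
Inserting this and~\eqref{eq:moments} in~\eqref{eq:exact}, we obtain
\begin{equation}
\label{eq:last}
F^T\sD^{\rm Einstein}_hF=2|F|^2-2\langle S_hb,b\rangle-h\|b\|^2+O(h^{3/2}).
\end{equation}
Summing over the coordinate vectors $F$ and dividing by $2m$ proves~\eqref{eq:difference}. Finally, the two estimates in~\eqref{eq:resolvent}, with $\psi=b$ and $\widetilde\psi_h=b-hASb$, give
\[
\langle S_hb,b\rangle-\langle Sb,b\rangle=h\langle ASb,S_hb\rangle+O(h^{3/2})=h\langle ASb,Sb\rangle+O(h^{3/2}).
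\]
Together with~\eqref{eq:last} and Proposition~\ref{prop:cont}, this proves~\eqref{eq:next}. \qed

\end{document}
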